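\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newenvironment{algo}[1]
 {\par\medskip\hrule\smallskip\noindent{\bf Algorithm} #1\par\smallskip\hrule\smallskip}
 {\par\smallskip\hrule\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Unimodal Bandits on Grids:\\ The Critical Dimension is Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a unimodal bandit the arms are the vertices of a graph, and every suboptimal arm has a better neighbor. Combes and Proutiere proved that the optimal asymptotic regret is then independent of the number $K$ of arms. We ask what remains of this independence in finite time, when the graph is a $d$-dimensional grid and every suboptimal arm has a neighbor that is better by $\Delta$. The answer changes after dimension four. For $d\le4$, the best arm can be found with $K^{o(1)}/\Delta^2$ pulls, which is almost the cost of comparing two arms. The same holds on bounded-degree planar graphs and on all graphs of at most quartic growth. For every $d\ge5$, any algorithm pays a positive power of $K$. For $d\ge12$ the cost is $\min\{K^{1/6},1/\Delta\}/\Delta^2$, up to a factor $K^{o(1)}$. We also obtain the minimax regret. For small $\Delta$ it is $(\log T+K^{\beta})/\Delta$ up to $K^{o(1)}$ and logarithms of $1/\Delta$, where $\beta=0,\frac14,\frac12,\frac12$ in dimensions one to four and $\beta=\frac7{12}$ for $d\ge12$. One asymptotically optimal algorithm attains these rates without knowing $\Delta$ or $T$. For $5\le d\le11$ our upper and lower exponents differ.
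\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and receives a random reward of unknown mean. When the means are unrelated, every arm must be explored, and the regret after $T$ rounds grows like $K\log T$ \citep{LR85}. This is prohibitive when an arm is a joint setting of several parameters, such as prices, bids or transmission settings. With $d$ parameters of $m$ levels each, the arms form a grid with $K=m^d$ points.

Unimodality is a weak assumption that promises to remove the dependence on $K$. It asks only that every suboptimal arm have a better neighbor. \citet{CP14} showed that the optimal regret is then $(c(\mu)+o(1))\log T$, where $c(\mu)$ involves only the neighbors of the best arm. This constant is the cost of \emph{confirming} the best arm. The cost of \emph{finding} it is hidden in the remainder, for which they give a bound of order $K/\Delta^2$. Here $\Delta$ is the smallest advantage that the best neighbor of a suboptimal arm has over that arm. Such a remainder dominates until $T$ is exponential in $K$. Whether unimodality frees the learner from the number of arms therefore depends on the true size of the remainder.

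\medskip\noindent{\bf Our contributions.} We study this question on grids of fixed dimension $d$. Table~\ref{tab} summarizes the answers.

(a) For $d\le4$ we give an algorithm that finds the best arm with $e^{O(\sqrt{\log K})}/\Delta^2$ pulls. The guarantee extends to every graph whose balls of radius $r$ have $O(r^4)$ vertices, and to every planar graph of bounded degree.

(b) For every $d\ge5$ we prove that a positive power of $K$ is unavoidable. For $d\ge12$ the lower bound matches our upper bound $\min\{K^{1/6},1/\Delta\}/\Delta^2$, up to $K^{o(1)}$. In particular, when $\Delta$ is of order $1/m$, the cost is $\Delta^{-2-o(1)}$ for $d\le4$ and $\Delta^{-3+o(1)}$ for $d\ge12$. In the second case nothing does polynomially better than plain hill climbing.

(c) We determine the minimax regret for $d\le4$ and $d\ge12$. Regret is more sensitive to $K$ than identification is. Among grids, only the line has a remainder free of powers of $K$.

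(d) We attain these regret bounds with an algorithm that knows neither $\Delta$ nor $T$ and keeps the optimal constant $c(\mu)$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\hline
dimension $d$ & $1$ & $2$ & $3,4$ & $5$ & $6,\dots,11$ & $\ge12$\\
\hline
$\alpha$ & $0$ & $0$ & $0$ & $[0.061,\,0.1]$ & $[\alpha_d,\,\frac16]$ & $\frac16$\\
$\beta$ & $0$ & $\frac14$ & $\frac12$ & $[0.53,\,0.55]$ & $[\frac{1+\alpha_d}2,\,\frac7{12}]$ & $\frac7{12}$\\
\hline
\end{tabular}
\caption{For $\Delta\le1/(32dK)$, finding the best arm takes $K^{\alpha}/\Delta^2$ pulls, and the minimax regret at horizons $T\ge\Delta^{-3}$ is $(\log T+K^{\beta})/\Delta$. Factors $K^{o(1)}$ and $\log^4(1/\Delta)$ are omitted. The exponent $\alpha_d$ is defined in \eqref{eq:alpha}; $\alpha_6\approx0.096$ and $\alpha_{11}\approx0.161$.}
\label{tab}
\end{table}

The number four has a simple origin. An ascending path of length $r$ gains $r\Delta$, so at scale $r$ a useful measurement costs only $(r\Delta)^{-2}$ pulls. Local search in a ball of radius $r$ takes about $r^{d/2}$ measurements. The product $r^{d/2-2}\Delta^{-2}$ is bounded in $r$ exactly when $d\le4$. The upper bound must make such coarse measurements suffice, although they cannot tell which of two neighbors is better. The lower bound must defeat measurements of all precisions at once.

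\section{Related work}

Unimodal bandits were studied on a continuum by \citet{Cope09} and \citet{CP14b}, and on graphs by \citet{YM11}. Our model is that of \citet{CP14}, which is the closest earlier work. Other asymptotically optimal algorithms are due to \citet{Pal17}, \citet{Tri20} and \citet{Sab21}. The finite-time analyses of these optimal algorithms charge each suboptimal arm separately, so their remainders are at least linear in $K$. \citet{Poi25} solve best-arm identification in the limit of high confidence, and prove a worst-case lower bound that is linear in $K$. Their hard instances are flat away from the best arm, and so say nothing about instances with $\Delta>0$.

Finding the best arm is a noisy local search problem. With exact evaluations, \citet{Ald83} showed that random sampling followed by hill climbing takes $O(\sqrt K)$ queries on graphs of bounded degree, and \citet{LTT89} gave an algorithm based on separators. On grids the randomized complexity is $K^{1/2+o(1)}$ in every dimension $d\ge2$ \citep{Aar06,Zha09,SY09}. The transition after dimension four is thus an effect of noise. See \citet{BCR24} and \citet{BPP26} for recent noiseless results on general graphs. With noise, \citet{Ngu19} analyze hill climbing and annealing under convexity-type conditions. Locally convergent search on integer grids is also a standard tool in simulation optimization \citep{HN06}. We know of no earlier result on how the optimal cost of noisy local search depends on the dimension.

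Several of our ingredients are borrowed. The hidden ascending path and the warm start come from \citet{Ald83}, and the use of one coordinate as a clock from \citet{Zha09}. Penalizing the distance to a starting point is the device behind the variational principle of \citet{Eke74}. We also use the separator scheme of \citet{LTT89}, successive elimination \citep{EMM06}, and KL-UCB indices \citep{GC11} restricted to the neighbors of a leader, as in \citet{CP14}.

\section{Model and Objectives}

The arms are the vertices of a known connected graph $G=(V,E)$ with $K\ge2$ vertices and maximum degree $\gamma$. We write $\cB(x,r)$ for the ball of radius $r$ in the graph distance. A pull of arm $x$ returns an independent Bernoulli reward of mean $\mu_x$. Our upper bounds hold for all rewards in $[0,1]$. Algorithms may be adaptive and randomized. The Kullback--Leibler divergence between Bernoulli laws is $I(p,q)$.

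\subsection{Unimodal structure}

Let $\cU_G(\Delta)$ be the set of $\mu\in[0,1]^V$ that have a unique best arm $k^\star$ and in which every arm $x\ne k^\star$ has a neighbor $y$ with $\mu_y\ge\mu_x+\Delta$. The union of these sets over $\Delta>0$ is the unimodal class of \citet{CP14}. Put $\mu^\star=\mu_{k^\star}$ and $\Delta_x=\mu^\star-\mu_x$. From any arm, some path reaches $k^\star$ and gains at least $\Delta$ at each step. Hence $\cU_G(\Delta)$ is empty unless $\Delta\le\epsilon_0:=\min\{1,2/\diam G\}$.

We write $[a,b)$ for an interval of integers. The grid $G_{d,m}$ has vertex set $[0,m)^d$ and nearest-neighbor edges. Our lower bounds assume $\Delta\le1/(32dm)$, which covers all feasible separations up to a constant factor.

\subsection{Identification time and regret}

The \emph{identification time} $S_G(\Delta)$ is the least $t$ such that some algorithm making $t$ pulls outputs $k^\star$ with probability at least $2/3$ for every $\mu\in\cU_G(\Delta)$. The regret of an algorithm $\pi$ that pulls $x_1,x_2,\dots$ is $R^\pi(T)=\EE\sum_{t\le T}\Delta_{x_t}$. The minimax regret is
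\[
R_G(\Delta,T)=\inf_\pi\sup_{\mu\in\cU_G(\Delta)}R^\pi(T).
\]
If $\pi$ has subpolynomial regret on all unimodal instances, Theorem 4.1 of \citet{CP14} gives $\liminf R^\pi(T)/\log T\ge c(\mu):=\sum_{y\sim k^\star}\Delta_y/I(\mu_y,\mu^\star)$.

Constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $d$, unless stated otherwise. We write $X\gtrapprox Y$ if for every $\eta>0$ there is $c(d,\eta)>0$ such that $X\ge c(d,\eta)K^{-\eta}Y$.

\section{Finding the best arm}\label{sec:find}

\subsection{Lower bound on the identification time}

Let $\alpha_d=0$ for $d\le4$, and for $d\ge5$ let
\begin{equation}\label{eq:alpha}
\alpha_d=\min\Big\{\frac16,\ \frac{5d-8-\sqrt{17d^2-48d+64}}{4d}\Big\}.
\end{equation}
The second entry is the smaller root of $Q(a)=2da^2-(5d-8)a+d-4$. Since $Q(0)=d-4$ and $Q(1/6)=2(d-12)/9$, we have $\alpha_d>0$ for $d\ge5$ and $\alpha_d=1/6$ for $d\ge12$. Define
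\[
\underline S(\Delta)=\Delta^{-2}\min\big\{K,\ \Delta^{-4/(1-2\alpha_d)}\big\}^{\alpha_d}.
\]

\begin{theorem}\label{th:lower}
Let $G=G_{d,m}$ and $\Delta\le1/(32dm)$. Then $S_G(\Delta)\ge c/\Delta^2$ and $S_G(\Delta)\gtrapprox\underline S(\Delta)$.
\end{theorem}

A single hidden path, which suffices in the noiseless theory, is of little use here. Once it has climbed, it stands far above its surroundings and can be followed with very cheap measurements. We therefore interrupt the path with wide plateaus, each of which it leaves at a random point. The plateaus must be large enough to hide their exits, and sparse enough to escape random sampling. These requirements allow many plateaus precisely when $d\ge5$. To reach the exponent $\alpha_d$, we place a smaller copy of the whole construction in each plateau and iterate.

The analysis rests on the following lemma. A \emph{view} is a partial description of the instance, together with a guess of the means. The lemma applies when no single arm is informative about many views, a condition that is preserved under nesting.

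\begin{lemma}\label{lem:info}
Let $\mu$ be a random vector in $[\frac14,\frac34]^V$ with best arm $k^\star$. For $s=1,\dots,n$, let $\cF_s$ be a $\sigma$-field and $\mu^s\in[\frac14,\frac34]^V$ an $\cF_s$-measurable vector. Suppose that almost surely, for all $x$ and $s$,
\[
\sum_{i=1}^n\EE\big[(\mu_x-\mu^i_x)^2\,\big|\,\cF_i\big]\le\Psi,\qquad \PP(k^\star=x\mid\cF_s)\le\frac1{10}.
\]
Then an algorithm making $t\le n/(400\Psi)$ pulls outputs $k^\star$ with probability at most $1/2$.
\end{lemma}

The proofs of all results are in the appendix.

\subsection{The SRF algorithm}

Our algorithm, SRF (Sample, Rise, Flood), does not need unimodality. A \emph{task} $(A,g,x,\epsilon)$ consists of a set $A\subseteq V$, a function $g$ equal to $\mu$ plus a known function, a start $x\in A$, and a tolerance $\epsilon$. A \emph{solution} is an arm $y\in A$ such that $g(y)\ge g(x)$, and $g(y')\le g(y)+\epsilon$ for all neighbors $y'\in A$ of $y$.

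Fix a confidence parameter $\Lambda\ge1$. To \emph{estimate an arm to accuracy $\eta$} is to average $\lceil\Lambda/\eta^2\rceil$ fresh pulls of it. This gives an estimate $\hat g$ of $g$ at that arm. SRF uses two subroutines.

\smallskip\noindent\textsc{Jump}$(x,Z,\eta)$ estimates the arms of $Z\cup\{x\}$ to accuracy $\eta/4$. It returns the arm of $Z$ with the largest estimate if this estimate is at least $\hat g(x)+\eta/2$, and returns $x$ otherwise.

\smallskip\noindent\textsc{Rise}$(A,z,r)$ either \emph{declares} a solution of $(A,g,z,\epsilon)$, or returns an arm of $A$ that improves on $z$ by $r\epsilon/2$. It has two versions.
\begin{itemize}
\item \emph{Walking.} Start at $z$ and repeat $r$ times. Estimate the current arm and its neighbors in $A$ to accuracy $\epsilon/8$. Move to a neighbor whose estimate is higher by at least $3\epsilon/4$. If there is none, declare the current arm.
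\item \emph{Tilting.} Recursively solve the task $\big(A\cap\cB(z,r),\ g-\frac\epsilon2\dist(z,\cdot),\ z,\ \frac\epsilon2\big)$. Declare its output $y$ if $\dist(z,y)<r$, and return $y$ otherwise.
\end{itemize}

\begin{algo}{SRF}
\noindent Input: a task $(A,g,x,\epsilon)$ and an integer $r\ge1$. Put $\eta=r\epsilon/8$.
\begin{enumerate}
\item Draw $\lceil\Lambda\sqrt{|A|}\rceil$ independent uniform arms of $A$, forming a set $Z$. Let $z=\textsc{Jump}(x,Z,\eta)$.
\item Let $y=\textsc{Rise}(A,z,r)$. If $y$ is declared, output it and stop.
\item Run a breadth-first search in $A$ from $y$. Estimate each arm met to accuracy $\eta/2$, once, and expand it only if its estimate is at least $\hat g(y)-\eta$. Let $U$ be the set of expanded arms.
\item Let $z'=\textsc{Jump}(y,U,\eta)$. Output $\textsc{Rise}(U,z',r)$.
\end{enumerate}
\end{algo}

Steps 1 and 2 reach an arm that is clearly better than all but $\sqrt{|A|}$ others. Step 3 maps the small high region around it. Fine measurements are made only inside \textsc{Rise}, and tilting confines them to a ball of radius $r$.

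\subsection{Finite-time analysis of SRF}

\begin{theorem}\label{th:upper}
Let $\mu\in[0,1]^V$ be arbitrary, $x\in A\subseteq V$, $\epsilon\le\epsilon_0$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, the task $(A,\mu,x,\epsilon)$ can be solved with at most $CP\log^2(K/\delta)/\epsilon^2$ pulls, where
\begin{enumerate}
\item[(i)] $P=e^{C\sqrt{\log K}}$ if $|\cB(y,r)|\le C_0r^4$ for all $y$ and $r\ge1$, or if $G$ is planar;
\item[(ii)] $P=K^{1/10}e^{C\sqrt{\log K}}$ if $G=G_{5,m}$;
\item[(iii)] $P=\min\{K^{1/6},1/\epsilon\}$ in all cases.
\end{enumerate}
Here $C$ depends only on $\gamma$ and $C_0$.
\end{theorem}

If $\mu\in\cU_G(\Delta)$, $A=V$ and $\epsilon=\Delta/2$, then $k^\star$ is the only solution. Combining the two theorems, and using $\Delta^{-4}\ge K^{4/d}$ in the second case below, gives our main result.

\begin{corollary}\label{cor:main}
Let $G=G_{d,m}$ and $\Delta\le1/(32dm)$.
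\begin{enumerate}
\item[(i)] If $d\le4$, then $c\le\Delta^2S_G(\Delta)\le e^{C\sqrt{\log K}}$.
\item[(ii)] If $d\ge5$, then $\Delta^2S_G(\Delta)\ge cK^{c}$.
\item[(iii)] If $d\ge12$, then $\Delta^2S_G(\Delta)=K^{o(1)}\min\{K^{1/6},1/\Delta\}$.
\end{enumerate}
\end{corollary}

Adding edges only enlarges $\cU_G(\Delta)$, and the upper bounds used here depend only on the degree and the size of balls. The corollary therefore also holds on tori and on grids with diagonal moves.

\section{Regret}\label{sec:regret}

Let $\overline S(\Delta)=\Delta^{-2}\min\{K^{\bar\alpha_d},1/\Delta\}$, where $\bar\alpha_d=0$ for $d\le4$, $\bar\alpha_5=1/10$, and $\bar\alpha_d=1/6$ for $d\ge6$. Define
\[
\overline B(\Delta)=
\begin{cases}
1/\Delta & d=1,\\
\min\{K^{1/4},\Delta^{-1/3}\}/\Delta & d=2,\\
\min\big\{\overline S(\Delta),\ (K\overline S(\Delta))^{1/2}\big\} & d\ge3.
\end{cases}
\]
Define $\underline B$ in the same way from $\underline S$. Then $\underline B=\overline B$ for $d\le4$ and for $d\ge12$.

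\subsection{Lower bound on regret}

\begin{theorem}\label{th:reglower}
Let $G=G_{d,m}$, $\Delta\le1/(32dm)$ and $T\ge\Delta^{-3}$. Then $R_G(\Delta,T)\ge c\log(T)/\Delta$ and $R_G(\Delta,T)\gtrapprox\underline B(\Delta)$.
\end{theorem}

A power of $K$ appears as early as $d=2$ because the best arm may be a spike. The learner must then choose between looking for the spike directly and measuring small slopes at arms that are far below it.

\subsection{The FEX algorithm}

FEX (Find and Exploit) alternates between two routines, which use separate samples. The first, \textsc{Find}$(\epsilon)$, outputs an arm or fails. It discards clearly bad arms before making fine measurements, and is specified in Appendix~\ref{app:find}.

The second, \textsc{Exploit}$(x)$, works in rounds $s=1,2,\dots$. Let $f(s)=\log(s+2)+4\log\log(s+2)$. In round $s$ it pulls $x$, and sets $M_s$ to the average of its $s$ rewards from $x$ minus $\sqrt{\log(s+1)/s}$. It then pulls once each neighbor $y$ of $x$ whose index
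\[
b_y(s)=\sup\{q\in[\hat\mu_y,1]:\ n_yI(\hat\mu_y,q)\le f(s)\}
\]
is at least $M_s$. Here $n_y$ and $\hat\mu_y$ are the number and the average of its earlier rewards from $y$, and $b_y(s)=1$ if $n_y=0$.

\begin{algo}{FEX}
\noindent For stages $j=1,2,\dots$, with $\Lambda=\Lambda_j=C(j+\log K)$:
\begin{enumerate}
\item Run \textsc{Find}$(2^{-i}\epsilon_0)$ for $i=0,\dots,j$, stopping at the first run that outputs an arm.
\item If an arm $x$ was output, start or resume \textsc{Exploit}$(x)$. Suspend it after the round in which it completes $2^j$ further pulls of neighbors of $x$.
\end{enumerate}
\end{algo}

\subsection{Regret analysis}

\begin{theorem}\label{th:regupper}
Let $G=G_{d,m}$ and $\mu\in\cU_G(\Delta)$. For all $T\ge3$ and $\kappa\in(0,\frac14]$, the regret of FEX is at most
\[
\sum_{y\sim k^\star}\frac{\Delta_y\,f(T)}{I(\mu_y+\kappa\Delta_y,\ \mu^\star-\kappa\Delta_y)}
+\frac{C\log(2/\Delta)}{\kappa^3\Delta}
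+e^{C\sqrt{\log K}}\,\overline B(\Delta)\,\log^4\Big(\frac2\Delta+\log T\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:regret}
FEX satisfies $\limsup_T R^\pi(T)/\log T\le c(\mu)$ on every unimodal instance. If $d\le4$ or $d\ge12$, then under the hypotheses of Theorem~\ref{th:reglower} both $R_G(\Delta,T)$ and the worst-case regret of FEX equal
\[
\frac{\log T}{\Delta}+\overline B(\Delta)
\]
up to a factor $K^{o(1)}\log^4(1/\Delta)$.
\end{corollary}

\section{Conclusion}

On grids of dimension at most four, unimodality makes finding the best arm almost as cheap as confirming it. From dimension five on it does not, and from dimension twelve on the grid is, up to $K^{o(1)}$, as hard as any graph of bounded degree. We have not determined the exponents for $5\le d\le11$, and we do not claim that twelve is the smallest dimension in which the exponent is $1/6$. We also do not know whether the factor $e^{C\sqrt{\log K}}$ in dimension four can be replaced by a power of $\log K$.

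\appendix
\bigskip
\noindent{\Large\bf Appendix}

\medskip\noindent Appendix~\ref{app:lower} proves both lower bounds. Appendix~\ref{app:upper} analyzes SRF, and Appendix~\ref{app:regret} analyzes FEX.

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:reglower}}\label{app:lower}

We use $I(p,q)\le(p-q)^2/(q(1-q))\le6(p-q)^2$ for $q\in[\frac14,\frac34]$.

\subsection{Proof of Lemma~\ref{lem:info}}

Let $\psi_s(x)=\EE[(\mu_x-\mu_x^s)^2\mid\cF_s]$ and $W_s=\sum_{i\le t}\psi_s(x_i)$, where $x_1,\dots,x_t$ are the pulled arms. Then $\sum_sW_s\le t\Psi\le n/400$. So there is a fixed $s$ with $\EE W_s\le1/400$, and hence $\PP(W_s>1/40)\le1/10$.

Reveal $\cF_s$ to the algorithm, and make it abort just before the running sum defining $W_s$ would exceed $1/40$. This lowers its success probability by at most $1/10$. Let $\PP$ be the joint law of the instance, the views and the run of the modified algorithm. Let $\QQ$ be the same law, except that rewards are drawn with means $\mu^s$.

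Under $\QQ$, the run is independent of $\mu$ given $\cF_s$. So the success probability under $\QQ$ is at most $1/10$. By the chain rule and the same independence, with sums taken over the pulls actually made,
\[
\mathrm{KL}(\QQ,\PP)=\EE_\QQ\sum_iI(\mu^s_{x_i},\mu_{x_i})\le6\,\EE_\QQ\sum_i\psi_s(x_i)\le\frac6{40}.
\]
By Pinsker's inequality, the original algorithm succeeds with probability at most $\frac1{10}+\frac1{10}+\sqrt{3/40}<\frac12$. \qed

\subsection{Two-point bounds}\label{app:two}

Let $\mu_x=\frac12-\Delta|x|_1$. Obtain $\mu'$ by raising the mean of one neighbor $y$ of the origin to $\frac12+\Delta$. Both vectors lie in $\cU_G(\Delta)$. The divergence between the two laws of a run is at most $24\Delta^2$ times the expected number of pulls of $y$ under $\mu$. Pinsker's inequality gives $S_G(\Delta)\ge c/\Delta^2$.

If the regret is at most $R$ on both instances, this divergence is at most $24\Delta R$. Let $\mathcal E$ be the event that $y$ is pulled more than $T/2$ times. The Bretagnolle--Huber inequality $\PP(\mathcal E)+\PP'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\PP,\PP')}$ \citep[Theorem 14.2]{LS20} gives $2R\ge\frac14T\Delta e^{-24\Delta R}$. Hence $\Delta R\ge\frac1{25}\log(1+T\Delta^2/8)$, which is at least $c\log T$ for $T\ge\Delta^{-3}$.

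\subsection{Mazes}

A \emph{maze} on a deterministic finite set $\Sigma\subset\ZZ^d$ containing $0$ consists of a random function $h:\Sigma\to\ZZ$, a random \emph{exit} $e\in\Sigma$, and $n$ \emph{views} $(\cF_s,h^s)$, where $h^s:\Sigma\to\ZZ$ is $\cF_s$-measurable. It has \emph{height} $H$, \emph{leakage} $\Psi$ and \emph{exit probability} $p$ if, almost surely:
\begin{enumerate}
\item[(M1)] every $x\in\Sigma\setminus\{e\}$ has a neighbor $y\in\Sigma$ with $h(y)>h(x)$;
\item[(M2)] $|h|\le H$, and $|h^s|\le H$ for all $s$;
\item[(M3)] $\sum_{s\le n}\EE[(h(x)-h^s(x))^2\mid\cF_s]\le\Psi$ for all $x$;
\item[(M4)] $\PP(e=x\mid\cF_s)\le p$ for all $x$ and $s$.
\end{enumerate}
A maze is \emph{cubic} if $\Sigma=[0,L)^d$ for some $L$. It is \emph{flat} if the first coordinate of $e$ is always $0$.

\begin{lemma}\label{lem:maze}
Let $G=G_{d,m}$ and $\Delta\le1/(32dm)$. Suppose a cubic maze has $L\le m$, $H\le1/(16\Delta)$ and $p\le1/10$. Put $\tau=n/(\Psi\Delta^2)$. Then $S_G(\Delta)\ge\tau/1600$. If $1\le\tau/1600\le T$, then $R_G(\Delta,T)\ge c\min\{\tau,\sqrt{\tau/p}\}$.
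\end{lemma}

\begin{proof}
Outside $\Sigma$ put $h(x)=h^s(x)=-H-\dist(x,\Sigma)$. Then (M1) holds on the whole grid. Let $\rho=\min\{1/8,(p\tau)^{-1/2}\}$ and
\[
\mu_x=\tfrac12+\Delta h(x)+\rho\indic\{x=e\},\qquad\mu^s_x=\tfrac12+\Delta h^s(x).
\]
These means lie in $[\frac14,\frac34]$. Moreover $\mu\in\cU_G(\Delta)$, $k^\star=e$, and $\Delta_x\ge\rho$ for $x\ne e$. The sum in Lemma~\ref{lem:info} is at most $2\Delta^2\Psi+2n\rho^2p\le4n/\tau$. So after $t=\lfloor\tau/1600\rfloor$ pulls, any guess of $k^\star$ is wrong with probability at least $1/2$. Apply this to the most pulled arm. When that guess is wrong, at least $t/2$ pulls were suboptimal. The regret averaged over $\mu$ is thus at least $\rho t/4$.
\end{proof}

\subsection{A single path}

For $u,v\in\ZZ^d$, let $\ell(u,v)$ be a shortest lattice path from $u$ to $v$ that stays within sup-distance $1$ of the straight segment. It is obtained by rounding the coordinates of a point moving along the segment. Suppose $0<|u-v|_\infty\le4|u_1-v_1|$. Then every $x\in\ell(u,v)$ satisfies
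\begin{equation}\label{eq:seg}
|x-(1-\theta)u-\theta v|_\infty\le5,\qquad\text{where }\theta=\frac{x_1-u_1}{v_1-u_1}\in[0,1].
\end{equation}
Indeed, $x$ is within $1$ of a point of the segment whose parameter differs from $\theta$ by at most $1/|u_1-v_1|$.

\begin{lemma}\label{lem:seg}
Let $u,v$ be independent random points with deterministic first coordinates and with $0<|u-v|_\infty\le4|u_1-v_1|$. If all atoms of $u$ and of $v$ are at most $p$, then $\PP(x\in\ell(u,v))=O(p)$ for every $x$.
\end{lemma}

\begin{proof}
The number $\theta$ in \eqref{eq:seg} is deterministic. If $\theta\le1/2$, then given $v$, \eqref{eq:seg} leaves $O(1)$ possible values of $u$. The case $\theta>1/2$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:base}
For every $d\ge2$ and $L\ge1$ there is a maze on $[0,2L)^d$ with one view, height $2dL$ and exit probability $L^{-d}$. Its leakage is $O(L)$ if $d=2$, and $O(1)$ if $d\ge3$.
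\end{lemma}

\begin{proof}
Let $e$ be uniform on $[L,2L)^d$. Put $h(x)=|x|_1$ on $\ell(0,e)$ and $h(x)=-|x|_1$ elsewhere. The view has the trivial $\sigma$-field and $h^1(x)=-|x|_1$. Only (M3) needs proof. By \eqref{eq:seg}, points of the path have $|x|_1=O(1+x_1)$. Given $e_1$, if $x_1\ge1$ then the event $x\in\ell(0,e)$ confines each other coordinate of $e$ to $O(L/x_1)$ values. Therefore $\EE(h(x)-h^1(x))^2=O((1+x_1)^{3-d})$.
\end{proof}

\subsection{Nested mazes}

Let $d\ge5$. For $a\in[0,1/6]$ put $\omega(a)=\max\{2/d,(1-2a)/4\}$. Call $a$ \emph{attainable} if, for every real $N\ge1$, there is a flat maze with
\[
|\Sigma|\asymp N,\quad \Sigma\subseteq[0,O(N^{2/d}))^d,\quad n\asymp N^a,\quad H=O(N^{\omega(a)}),\quad\Psi=O(1),\quad p=O(1/N).
\]
In this subsection and the next, constants may depend on $a$ but not on $N$. The exponent $0$ is attainable: apply Lemma~\ref{lem:base} in dimension $d-1$, inside the hyperplane $x_1=0$.

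\begin{lemma}\label{lem:nest}
If $a\in[0,1/6]$ is attainable, then so is
\[
a'=F(a):=\min\Big\{\frac{1+4a}{10},\ \frac{d-4+da}{6d-8-2da}\Big\}.
\]
Moreover, for every $N'\ge1$ there is a cubic maze with $|\Sigma|\asymp N'$, $n\asymp N'^{\,a'}$, $H=O(N'^{\,(1-2a')/4})$, $\Psi=O(1)$ and $p=O(1/N')$.
\end{lemma}

\begin{proof}
Write $\omega=\omega(a)$, and define $N$ by $N'=N^{3-a-2\omega}$. Take the flat maze for $N$, with set $\Sigma$, $n$ views and integer height $H$. Choose an integer $D\asymp N^{2/d}$ with $\Sigma\subseteq[0,D)^d$, and put
\[
J=\lceil N^{(1-a)/2-\omega}\rceil,\qquad r=J(D+H).
\]
The exponent in $J$ is positive because $d\ge5$ and $a\le1/6$. We have
\begin{equation}\label{eq:params}
nr^2=O(N),\qquad D^d\asymp N^2,\qquad D^{1-d}=O(1/N),\qquad N'\asymp J^2N^2.
\end{equation}
The new maze is a chain of $2J$ independent copies of the old one.

\medskip\noindent\underline{Positions of the copies.}
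Let $w=\lceil J^{1/(d-1)}\rceil$ and $M=\lceil J^{2/d}\rceil$, so that $w\le M\le J$. Write $\langle i\rangle_q$ for the distance from the integer $i$ to $2q\ZZ$. Fix a self-avoiding lattice path $g_0,g_1,\dots$ with $\lfloor2J/M\rfloor+2$ vertices in a cube $[0,O((J/M)^{1/(d-1)}))^{d-1}$. For $j=iM+t$ with $0\le t<M$, put
\[
\Gamma_j=wg_i+\min\{t,w\}(g_{i+1}-g_i).
\]
Let $X_j\in\ZZ^{d-1}$ be a random walk whose increments have independent uniform $\{0,1\}$ coordinates. Let $Y_j=\langle X_j\rangle_w$ coordinatewise, and define
\[
z_j=\big(\langle j\rangle_M,\ \Gamma_j+Y_j\big)\in\ZZ^d,\qquad 1\le j\le2J.
\]
This sequence has three properties.
\begin{enumerate}
\item[(Z1)] It lies in $[0,O(M))^d$, because $w^{d-1}J/M=O(M^{d-1})$. Each step changes the first coordinate by exactly $1$, and every other coordinate by at most $2$.
\item[(Z2)] For any point $z$, there is a deterministic set of $O(1)$ indices $j$ outside which $z_j$ cannot be within $O(1)$ of $z$. Indeed, closeness confines $g_i$ to a set of diameter $O(1)$, which leaves $O(1)$ values of $i$. For each $i$, the first coordinate is strictly monotone in $t$.
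\item[(Z3)] For $k>j$, given $X_1,\dots,X_j$, all atoms of $z_k$ are $O(1/J+(k-j)^{-2})$. Indeed, a binomial law with $k-j$ fair trials is unimodal with atoms $O((k-j)^{-1/2})$. It therefore gives mass $O(1/w+(k-j)^{-1/2})$ to each residue class modulo $2w$. There are $d-1\ge4$ independent coordinates.
\end{enumerate}
Let $u_j$ be independent and uniform on $[0,D)^d$, and put $o_j=4Dz_j+u_j$. Let $(h_j,e_j,(\cF_{j,s},h_j^s)_s)$ be copies of the old maze, independent of each other and of the positions. \emph{Copy $j$} occupies $o_j+\Sigma$, and its exit is $v_j=o_j+e_j$. For $j<2J$, \emph{link $j$} is the path $\ell(v_j,o_{j+1})$. Its endpoints differ by at least $3D$ in the first coordinate and by at most $10D$ in every coordinate. All copies and links lie in $[0,L)^d$ for some $L\asymp MD$. Note that $L=O(r)$ and $L^d\asymp N'$.

\medskip\noindent\underline{The new set and exit.}
Let $L_1=\lceil L^{d/(d-1)}\rceil$. We use one more independent point $\xi=(\xi_1,\bar\xi)$, where a bar denotes the last $d-1$ coordinates.
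\begin{itemize}
\item For the cubic maze, $\Sigma'=[0,2L)^d$ and $\xi$ is uniform on $[0,L)^d$.
\item For the flat maze, $\Sigma'=[0,L)^d\cup(\{0\}\times[0,2L_1)^{d-1})$ and $\xi$ is uniform on $\{0\}\times[0,L_1)^{d-1}$.
\end{itemize}
In both cases $|\Sigma'|\asymp N'$. The new exit is $e'=(\xi_1,\bar v_{2J}+\bar\xi)$. The \emph{tail} is the path from $v_{2J}$ to $e'$ that corrects coordinates $1,\dots,d$ in this order. It lies in $\Sigma'$.

\medskip\noindent\underline{The new function.}
Let $b=2H+10dD+2$. Attach the following labels to points of $\Sigma'$:
\begin{itemize}
\item to every $x$, the \emph{background} label $-\dist_{\Sigma'}(x,o_1)$;
\item to the point $o_j+x$ of copy $j$, the label $jb+h_j(x)$;
\item to the successive points of link $j$, the labels $jb+H+1,\ jb+H+2,\dots$, and likewise on the tail with $j=2J$.
\end{itemize}
Let $h'(x)$ be the largest label at $x$. Every label except the last one on the tail is exceeded by a label at the same point or at a neighbor. This is clear inside the background, a copy or a path. At the junctions it holds because $b-H>0$, $h_j\le H$, and $jb+H+1+10dD<(j+1)b-H$. Applying this to the largest label at $x\ne e'$ proves (M1).

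\medskip\noindent\underline{The new views.}
There is one view for each pair $(j,s)$ with $j\le J$ and $s\le n$. Its $\sigma$-field $\cF'_{j,s}$ is generated by $(X_i,u_i)_{i\le j}$, by $(h_i,e_i)_{i<j}$ and by $\cF_{j,s}$. Its function $h'^{\,j,s}$ is the largest of the background label, the labels of copies and links of index less than $j$, and the label $jb+h_j^s(\cdot-o_j)$ on copy $j$.

The height is $O(r)$ in the cubic case and $O(r+L_1)$ in the flat case. The exit probability is $O(1/N')$, since $\xi$ is independent of $v_{2J}$ and of the views.

\medskip\noindent\underline{Bound on the leakage.}
Fix $x\in\Sigma'$. Taking a maximum is $1$-Lipschitz, and at a point of $[0,L)^d$ off the tail all labels are $O(r)$ in absolute value. Hence
\begin{align*}
(h'(x)-h'^{\,j,s}(x))^2\le{}&\indic\{x\in\text{copy }j\}\,(h_j-h_j^s)^2(x-o_j)\\
&+O(r^2)\,\indic\{x\in\text{link }j\}\\
&+O(r^2)\sum_{k>j}\indic\{x\in\text{copy }k\text{ or link }k\}\\
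&+O((r+L_1)^2)\,\indic\{x\in\text{tail}\}.
\end{align*}
We take expectations given $\cF'_{j,s}$ and sum each of the four terms over all views. Copy $k$ and link $k$ lie within $O(D)$ of $4Dz_k$. By (Z2), only $O(1)$ indices $k$ can therefore have $x$ on their copy or link.

\emph{First term.} Copy $j$ is independent of the other variables that generate $\cF'_{j,s}$. By (M3) for the old maze, each of the $O(1)$ relevant values of $j$ contributes $O(1)$.

\emph{Second term.} Condition further on $z_{j+1}$ and on the first coordinate of $u_{j+1}$. Then $v_j$ and $o_{j+1}$ are independent. Their first coordinates are fixed, because the old maze is flat. Their atoms are $O(1/N)$, by (M4) and \eqref{eq:params}. Lemma~\ref{lem:seg} gives probability $O(1/N)$. The total is $O(nr^2/N)=O(1)$.

\emph{Third term.} Fix a relevant $k$ and a view with $j<k$. Condition further on the whole walk $X$. The offset $u_k$ puts $x$ in copy $k$ with probability at most $|\Sigma|/D^d=O(1/N)$. For link $k$, condition also on $e_k$ and on the first coordinates of $u_k$ and $u_{k+1}$. Lemma~\ref{lem:seg} then gives probability $O(D^{1-d})=O(1/N)$. Both events require $z_k$ to take one of $O(1)$ values. By (Z3), the total is
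\[
O\Big(\frac{nr^2}N\Big)\sum_{j\le J,\ j<k}\Big(\frac1J+\frac1{(k-j)^2}\Big)=O(1).
\]

\emph{Fourth term.} Since $2J-j\ge J$, property (Z3) and the offset $u_{2J}$ show that the conditional atoms of $\bar v_{2J}$ are $O(J^{-1}D^{1-d})$. This point lies in a deterministic cube of side $O(wD)$. Given $\xi$, the event $x\in\text{tail}$ confines it to $O(1)$ axis-parallel lines, hence to $O(wD)$ values. Next, $L_1^{d-1}\asymp J^2N^2$ and $d\ge5$ give $(r+L_1)^2=O(JN)$. Using \eqref{eq:params} and $w\le J$, the total is of order at most
\[
Jn\cdot JN\cdot\frac{wD}{JD^{d-1}}\asymp\frac{nJwD^2}{N}\le\frac{nr^2}N=O(1).
\]
The new leakage is therefore $O(1)$.

\medskip\noindent\underline{Exponents.}
The number of views is $Jn\asymp N^{(1+a)/2-\omega}=N'^{\,a'}$, where
\[
a'=\frac{1+a-2\omega}{6-2a-4\omega}.
\]
This expression decreases in $\omega$. Substituting the two entries of $\omega(a)$ shows that it equals $F(a)$. By \eqref{eq:params}, $r^4=O(N^2/n^2)=O(N'/(Jn)^2)$, so $r=O(N'^{\,(1-2a')/4})$. Finally $L\le L_1=O(N'^{\,2/d})$. Both mazes thus have the required parameters.
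\end{proof}

\subsection{Conclusion of the proofs}

We apply Lemma~\ref{lem:maze}. Its conditions $p\le1/10$ and $\tau\ge1600$ hold, and the mazes below exist, once their size and $\tau$ exceed a constant. Otherwise the claimed bounds are $O(\Delta^{-2})$ for the time and $O(\Delta^{-1})$ for the regret, and follow from Appendix~\ref{app:two}. That subsection also settles $d=1$, and Theorem~\ref{th:lower} for $d\le4$. In every case below $\tau=O(\Delta^{-3})$. Enlarging $\Psi$ by a constant factor ensures $\tau\le T$.

For $d=2$, use Lemma~\ref{lem:base} with $L=\lfloor\min\{m,\Delta^{-2/3}\}/2\rfloor$. Then $\tau\asymp1/(L\Delta^2)$ and $p=L^{-2}$. The regret is at least $c\min\{1/(L\Delta^2),\sqrt L/\Delta\}\asymp\underline B(\Delta)$.

For $d=3,4$, use $L=\lfloor m/2\rfloor$. Then $\tau\asymp\Delta^{-2}$ and $p\asymp1/K$, which again gives $c\underline B(\Delta)$.

Let $d\ge5$. The map $F$ is continuous and increasing on $[0,1/6]$. Its first entry exceeds $a$ exactly when $a<1/6$, and its second exactly when $Q(a)>0$. So the iterates $F(0),F(F(0)),\dots$ increase to $\alpha_d$. Let $a$ be one of them. Take the cubic maze of Lemma~\ref{lem:nest} with size
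\[
N=c\min\{K,\ \Delta^{-4/(1-2a)}\},
\]
where $c$ is small enough that the maze fits in the grid and has height at most $1/(16\Delta)$. Then $\tau\asymp N^a/\Delta^2$ and $S_G(\Delta)\ge c\tau$. The regret is at least $c\min\{\tau,\sqrt{N\tau}\}$. Either $N\asymp K$, or $N\asymp\Delta^{-4/(1-2a)}\asymp\tau^2$. In both cases the regret is at least $c\min\{\tau,\sqrt{K\tau}\}$. Finally,
\[
N\ge c\min\{K,\Delta^{-4/(1-2\alpha_d)}\}^{(1-2\alpha_d)/(1-2a)}.
\]
For any $\eta>0$, an iterate $a$ close enough to $\alpha_d$ therefore gives $\tau\ge cK^{-\eta}\underline S(\Delta)$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Call a run \emph{clean} if every estimate has its stated accuracy, and every sample $Z$ in Step 1 contains one of the $\lceil\sqrt{|A|}\rceil$ best arms of $A$ for $g$. Given the past, each of these requirements fails with probability at most $2e^{-\Lambda}$. We analyze clean runs. A run that exceeds the numbers of pulls or estimates found below is aborted.

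\subsection{Correctness}

The output $z$ of \textsc{Jump}$(x,Z,\eta)$ satisfies
\begin{equation}\label{eq:jump}
g(z)\ge g(x),\qquad g(z)\ge\max_Zg-\eta.
\end{equation}
Indeed, if an arm of $Z$ is returned, it is no worse than $x$ and is within $\eta/2$ of $\max_Zg$. Otherwise $\max_Zg<g(x)+\eta$.

In the walking version of \textsc{Rise}, each move gains at least $\epsilon/2$, and a declared arm has no neighbor in $A$ that is better by more than $\epsilon$. In the tilting version, the output satisfies $g(y)\ge g(z)+\frac\epsilon2\dist(z,y)$. If $\dist(z,y)=r$, this is the required gain. Otherwise all neighbors of $y$ lie in $\cB(z,r)$. The penalty changes by at most $\epsilon/2$ along an edge, so $y$ solves $(A,g,z,\epsilon)$.

Now consider SRF. Let $N=\lceil\sqrt{|A|}\rceil$, and let $\theta$ be the $N$-th largest value of $g$ on $A$, counted with multiplicity. Step 1 gives $g(z)\ge\theta-\eta$. If Step 2 does not stop, then $g(y)\ge g(z)+4\eta\ge\theta+3\eta$. Each arm expanded in Step 3 has value at least $g(y)-2\eta>\theta$. Hence $|U|<N$, and at most $\gamma N+1$ arms are estimated. Each arm that is met but not expanded has value less than $g(y)$.

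In Step 4 we have $g(z')\ge\max_Ug-\eta$, so a gain of $4\eta$ inside $U$ is impossible. Thus \textsc{Rise} declares a solution of $(U,g,z',\epsilon)$. Its value is at least $g(y)$, so its neighbors in $A\setminus U$ are worse than it. It therefore solves the original task.

If $r\epsilon=O(1)$, as will always be the case, the number of pulls outside the two calls of \textsc{Rise} is
\begin{equation}\label{eq:cost}
O\Big(\frac{\Lambda^2\sqrt{|A|}}{r^2\epsilon^2}\Big).
\end{equation}

\subsection{Number of pulls}

We measure the cost of a task in units of $\Lambda^2/\epsilon^2$. Let $P(R)$ be the largest cost over tasks whose set lies in a ball of radius $R\le\diam G$. A tilting \textsc{Rise} costs at most $4P(r)$, since it halves the tolerance. A walking \textsc{Rise} costs $O(r)$.

\medskip\noindent\underline{Polynomial growth.}
Suppose $|\cB(y,r)|=O(r^d)$ with $d\in\{4,5\}$. Let $\lambda=4e^{\sqrt{\log K}}$. If $R\le\lambda$, then \textsc{Jump}$(x,A,\epsilon)$ solves the task at cost $O(\lambda^d)$. Otherwise run SRF with tilting and $r=\lceil R/\lambda\rceil\le2R/\lambda$. By \eqref{eq:cost},
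\[
P(R)\le C\lambda^2R^{d/2-2}+8P(r).
\]
The recursion has depth at most $1+\sqrt{\log K}$. Hence $P(R)\le R^{d/2-2}e^{C\sqrt{\log K}}$. This proves (ii) and the first case of (i).

\medskip\noindent\underline{Any graph.}
If $K^{1/6}\le1/\epsilon$, run SRF with walking and $r=\lceil K^{1/6}\rceil$. The cost is $O(\sqrt K/r^2+r)=O(K^{1/6})$. Otherwise run a single walking \textsc{Rise} with $r=\lfloor2/\epsilon\rfloor+1$. It must declare a solution, because $\mu$ takes values in $[0,1]$. This proves (iii).

\medskip\noindent\underline{Planar graphs.}
We use Lemma 2 of \citet{LT79}. If a planar graph with nonnegative vertex weights has a spanning tree of radius $R$, then deleting some set of at most $2R+1$ vertices leaves two parts with no edge between them, each with at most $2/3$ of the total weight. This applies to the subgraph induced by a ball of radius $R$.

Put $r=\lceil\sqrt R\rceil$ and $\eta=r\epsilon/8$. Maintain a set $A'\subseteq A$ and an arm $x\in A'$ such that every neighbor of $A'$ in $A\setminus A'$ is worse than $x$. Initially $A'=A$. Give weight $1$ to the arms of $A'$ and weight $0$ to the rest of the ball, and let $Z$ be the part of the separator that lies in $A'$. Compute $z=\textsc{Jump}(x,Z,\eta)$, with $z=x$ if $Z$ is empty, and $y=\textsc{Rise}(A',z,r)$.

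If $y$ is declared, it solves the task. Otherwise $g(y)>\max_Zg$ by \eqref{eq:jump}. Replace $x$ by $y$, and $A'$ by its intersection with the part containing $y$. This keeps the invariant and multiplies $|A'|$ by at most $2/3$, so there are $O(\log K)$ iterations.

Use walking when $R\le4$ and tilting otherwise. Then $P(4)=O(\log K)$ and
\[
P(R)\le C\log K\,\big(1+P(\lceil\sqrt R\rceil)\big).
\]
The depth is $O(1+\log\log(3K))$, so $P(R)\le e^{C\sqrt{\log K}}$. This completes (i).

\medskip
In all cases a clean run makes at most $\Lambda K^{O(1)}$ estimates and samples. For the single walk this holds because it never revisits an arm. With $\Lambda=C\log(K/\delta)$, a union bound shows that the run is clean with probability at least $1-\delta$. \qed

\section{Proofs of Theorem~\ref{th:regupper} and Corollary~\ref{cor:regret}}\label{app:regret}

Throughout, $G=G_{d,m}$ and $\mu\in\cU_G(\Delta)$. The regret of a run is the sum of $\Delta_x$ over its pulls.

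\subsection{The routine \textsc{Find}}\label{app:find}

\textsc{Race}$(A,\rho)$ is successive elimination. If $\rho\ge1$, it makes no pull, keeps all arms, and names any arm of $A$ the winner. Otherwise let $i$ be the least integer with $2^i\rho\ge1$. For $a=2^i\rho,\dots,2\rho,\rho$, it estimates the remaining arms to accuracy $a/16$ and discards those whose estimate is more than $a/2$ below the largest. The winner is the arm with the largest final estimate.

Suppose $k^\star\in A$ and the run is clean. At level $a$, discarded arms have gap more than $3a/8$, and kept arms have gap at most $5a/8$. If $\rho<1$, the winner has gap at most $\rho/8$. Consequently:
\begin{enumerate}
\item[(R1)] $k^\star$ survives, and all survivors have gap at most $\min\{\rho,1\}$;
\item[(R2)] every discarded arm is worse than the winner;
\item[(R3)] the regret is $O(\Lambda|A|/\rho)\indic\{\rho<1\}$, since level $a$ contributes $O(\Lambda/a)$ per arm.
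\end{enumerate}

\begin{lemma}\label{lem:find}
For $\epsilon\le\epsilon_0$ there is a routine \textsc{Find}$(\epsilon)$ that does not depend on $\Delta$ and always makes at most $\Lambda^2(K/\epsilon)^C$ pulls. On a clean run it outputs $k^\star$ or fails, it does not fail if $\epsilon\le\Delta$, and its regret is at most $e^{C\sqrt{\log K}}\Lambda^2\,\overline B(\epsilon)$.
\end{lemma}

\begin{proof}
Clean runs will obey the bound on pulls, and we enforce it on other runs by aborting with failure.

\medskip\noindent\underline{The case $d\ge3$.}
Let $\rho=(K/\overline S(\epsilon))^{1/2}$. Let $A$ and $x$ be the survivors and the winner of \textsc{Race}$(V,\rho)$. Solve $(A,\mu,x,\epsilon/2)$ as in Appendix~\ref{app:upper}, obtaining $y$. Estimate $y$ and its neighbors in $A$ to accuracy $\epsilon/8$. Output $y$ if its estimate exceeds all the others by more than $\epsilon/4$, and fail otherwise.

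By (R2), the neighbors of $y$ outside $A$ are worse than $y$. An arm that is output is therefore better than all its neighbors, and must be $k^\star$. If $\epsilon\le\Delta$, then $y=k^\star$ and the test is passed. By (R1), (R3) and Appendix~\ref{app:upper}, the regret is at most
\[
O(\Lambda K/\rho)\indic\{\rho<1\}+\min\{\rho,1\}\,e^{C\sqrt{\log K}}\Lambda^2\,\overline S(\epsilon),
\]
which is the required bound.

\medskip\noindent\underline{The case $d\le2$.}
We maintain a box $\mathcal R$ that contains $k^\star$ and has sup-diameter at most $L$. Initially $\mathcal R=V$ and $L=m$. While $L>100$, proceed as follows, with $s=\lceil L/20\rceil$.

In each side of $\mathcal R$, mark the two endpoints and the multiples of $s$. Let $Z$ be the set of the $O(L^{d-1})$ points of $\mathcal R$ that have a marked coordinate. Run \textsc{Race}$(\mathcal R,L^{3/2}\epsilon)$. Let $A'$ consist of the winner and the survivors in $Z$. Estimate the arms of $A'$ to accuracy $s\epsilon/4$, and let $W$ be the set of those whose estimate is within $s\epsilon/2$ of the largest. Fail if $W$ has sup-diameter more than $3s$. Otherwise replace $\mathcal R$ by the set of arms within sup-distance $4s$ of one point of $W$, and replace $L$ by $L/2\ge8s$. Once $L\le100$, run \textsc{Race}$(\mathcal R,\epsilon/2)$. Output the survivor if it is unique, and fail otherwise.

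To check an iteration, let $y^\star$ be a best arm of $A'$. Then $y^\star\in W$, every $y\in W$ has $\mu_y\ge\mu_{y^\star}-s\epsilon$, and $\mu_{y^\star}\ge\max_Z\mu$ by (R2). Let $\mathcal C\ni k^\star$ be a closed cell bounded by consecutive marks. Any path into $\mathcal C$ enters it at a point of $Z$. Following an ascending path from $y\in A'$ to $k^\star$ therefore gives
\[
\mu_y+\Delta\dist(y,\mathcal C)\le\mu_{y^\star}.
\]
In particular $y^\star\in\mathcal C$, so the new box contains $k^\star$. If $\epsilon\le\Delta$, all of $W$ is within distance $s$ of $\mathcal C$, so the iteration does not fail. By (R1), the last race behaves as claimed.

By (R1) and (R3), the iteration at scale $L$ has regret
\[
O(\Lambda)\min\{L^{d-3/2}/\epsilon,\ L^{d-3}/\epsilon^2\}.
\]
The last race has regret $O(\Lambda/\epsilon)$. Summing over $L=m,m/2,\dots$ gives $O(\Lambda/\epsilon)$ for $d=1$, and $O(\Lambda\min\{\sqrt m,\epsilon^{-1/3}\}/\epsilon)$ for $d=2$.
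\end{proof}

\subsection{The routine \textsc{Exploit}}

\begin{lemma}\label{lem:exploit}
\emph{(i)} If $x\ne k^\star$, the expected number of rounds of \textsc{Exploit}$(x)$ in which no neighbor is pulled is $O(1)$.

\emph{(ii)} Let $y\sim k^\star$ and $0<u\le\Delta_y/4$. The expected number of pulls of $y$ in the first $T$ rounds of \textsc{Exploit}$(k^\star)$ is at most
\[
\frac{f(T)}{I(\mu_y+u,\mu^\star-u)}+\frac{C\log(2/u)}{u^2}.
\]
\end{lemma}

\begin{proof}
(i) Let $y$ be a neighbor with $\mu_y>\mu_x$. If $y$ is not pulled in round $s$, then $M_s>\mu_x$ or $b_y(s)<\mu_y$. By Hoeffding's inequality, the first event has probability at most $(s+1)^{-2}$. Theorem 10 of \citet{GC11} states that a KL-UCB index at level $f$, computed from a predictably chosen subset of $s\ge2$ independent $[0,1]$-valued variables of equal mean, falls below that mean with probability at most $e\lceil f\log s\rceil e^{-f}$. With $f=f(s)$ this is $O(1/(s\log^2s))$. Both bounds are summable.

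(ii) By Hoeffding's inequality, the expected number of rounds with $M_s<\mu^\star-u$ is $O(\log(2/u)/u^2)$. Likewise, the expected number of pulls of $y$ made while $n_y=0$ or $\hat\mu_y>\mu_y+u$ is $O(1/u^2)$. At any other pull of $y$ we have $b_y(s)\ge\mu^\star-u$, and hence $n_yI(\mu_y+u,\mu^\star-u)\le f(T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:regupper}}

We may generate Step 1 of all stages in advance, independently of the processes \textsc{Exploit}$(x)$. Call a stage clean if all its runs of \textsc{Find} are clean. Step 1 of stage $j$ makes at most $t_j=\Lambda_j^2(2^jK)^{C_1}$ pulls, where $C_1$ does not depend on the constant in $\Lambda_j$. By a union bound, the stage is unclean with probability $p_j=O(t_je^{-\Lambda_j})$. Choose the constant in $\Lambda_j$ so large that $p_j(t_j+2^j)\le2^{-j}$. We split the regret into three parts.

\medskip\noindent\underline{Errors.}
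Step 1 of the unclean stages contributes at most $\sum_jp_jt_j=O(1)$. A process \textsc{Exploit}$(x)$ with $x\ne k^\star$ runs only in unclean stages. By the end of stage $j$ it has pulled neighbors $O(2^j)$ times. By Lemma~\ref{lem:exploit}(i) and independence, its expected length up to that point, given all outcomes of Step 1, is $O(2^j)$. These processes contribute $O(\sum_jp_j2^j)=O(1)$.

\medskip\noindent\underline{Exploiting the best arm.}
Apply Lemma~\ref{lem:exploit}(ii) with $u=\kappa\Delta_y$, and use $\Delta_y\ge\Delta$. This gives the first two terms of the theorem. It also shows that the number $N_T$ of neighbor pulls in the first $T$ rounds of \textsc{Exploit}$(k^\star)$ satisfies $\EE N_T=O(\Delta^{-2}\log(T/\Delta))$.

\medskip\noindent\underline{Clean searches.}
By Lemma~\ref{lem:find}, a clean stage never uses $\epsilon<\Delta/2$. The function $\overline B$ is nonincreasing, and $\overline B(\Delta/2)\le8\overline B(\Delta)$. So Step 1 of a clean stage $j$ has regret at most $e^{C\sqrt{\log K}}j^3\,\overline B(\Delta)$.

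Let $j_T$ be the last stage begun by time $T$, and let $\iota$ be the last unclean stage, with $\iota=0$ if there is none. A completed clean stage $j\ge\log_2(1/\Delta)$ outputs $k^\star$, and so has $2^j\le N_T$. Therefore
\[
j_T\le1+\max\{\iota,\ \log_2(1/\Delta),\ \log_2(1+N_T)\}.
\]
We have $\PP(\iota=j)\le2^{-j}$ for $j\ge1$, and $v\mapsto\log^4(e^3+v)$ is concave on $v\ge0$. Hence $\EE j_T^4=O(\log^4(2/\Delta+\log T))$. Summing over $j\le j_T$ gives the third term. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

For the first claim, divide the bound of Theorem~\ref{th:regupper} by $\log T$, let $T\to\infty$, and then let $\kappa\to0$.

For the second claim, the lower bound is Theorem~\ref{th:reglower}. For the upper bound take $\kappa=1/4$. By Pinsker's inequality and $T\ge\Delta^{-3}$, the first two terms are $O(\log(T)/\Delta)$. If $\log T\le\Delta^{-4}$, the logarithmic factor in the third term is $O(\log^4(1/\Delta))$. Otherwise $\overline B(\Delta)\le\Delta^{-3}\le(\log T)^{3/4}$, and the third term is at most $e^{C\sqrt{\log K}}\log T$. \qed

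\end{document}
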